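\documentclass[letterpaper, 11pt]{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Fast Johnson-Lindenstrauss Embeddings with\\ Exactly Gaussian Moments up to Linear Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fast Johnson-Lindenstrauss embeddings replace a dense Gaussian matrix by a structured one. Each property of the Gaussian matrix then has to be proved again, usually with a loss. Bamberger and Krahmer instead keep a dense factor, at the price of embedding polynomially many points at once.

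We show that a fast matrix can agree with a Gaussian matrix exactly. For fixed $\delta>0$ and $k$, we construct a random $m\times N$ matrix that is always applied in $\mathcal{O}(N\log N)$ operations and whose entries have the same mixed moments as independent standard Gaussians up to degree $N^{1-\delta}$. In addition, the images of any $k$ fixed vectors have exactly the Gaussian joint distribution. With $\mathcal{O}(N(\log N)^2)$ operations, the degree can be proportional to $N$. The same holds for Haar distributed orthogonal matrices. Among products of orthogonal maps on two coordinates, the first complexity is optimal, and the second is optimal up to a logarithmic factor.

The proof bounds the Fourier coefficients of a short random product by negative powers of the dimension of the representation. A small reweighting then makes infinitely many of these coefficients vanish at once.
\end{abstract}

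\section{Introduction}

\subsection{Johnson-Lindenstrauss Embeddings and Gaussian Matrices}

A random linear map can reduce the dimension of a finite set while nearly preserving its geometry \cite{JL}. We use the terminology of \cite{BK}.

\begin{definition}[Johnson-Lindenstrauss Embedding]
A random matrix $A\in\R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE if for each set $E\subseteq\R^N$ of $p$ points, with probability at least $1-\eta$, all $x\in E$ satisfy $|\|Ax\|_2^2-\|x\|_2^2|\le\epsilon\|x\|_2^2$. It is a $(p,\epsilon,\eta)$-JLE for $\ell_2\to\ell_1$ if the same is true of the inequality $|\|Ax\|_1-\|x\|_2|\le\epsilon\|x\|_2$.
\end{definition}

After rescaling, a matrix $G$ with independent $N(0,1)$ entries has both properties for $m\asymp\epsilon^{-2}\log\frac p\eta$. It also embeds into arbitrary normed spaces, and its action on a subspace of any dimension is known with sharp constants. However, computing $Gx$ takes $mN$ operations.

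Bamberger and Krahmer \cite{BK} follow a subsampled Hadamard transform by a dense random matrix, which they apply to many points simultaneously by rectangular matrix multiplication. If $m\le N^{1-\delta}$ and the number of points is a large enough power of $N$, the cost per point is $\mathcal{O}(N\log m)$. Because the last factor can be a true Gaussian matrix, their result carries over from $\ell_2$ to $\ell_1$ without a new analysis. They also show that this factor cannot simply be dropped, and they ask for embeddings of optimal dimension that are fast on a single point.

This suggests asking how much of the dense Gaussian factor itself can be kept by a matrix that is fast on a single point. The whole distribution cannot be kept, since it has $mN$ degrees of freedom. Most proofs about $G$, however, use only one of two kinds of information. Trace and moment methods use expectations of polynomials in the entries. Union bounds, nets and chaining use the distribution of the images of one or two vectors.

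\begin{definition}\label{def:match}
Two random matrices $A,B\in\R^{m\times N}$ have the same \emph{moments up to degree $t$} if $\E f(A)=\E f(B)$ for every polynomial $f$ of degree at most $t$ in the entries. They have the same \emph{$k$-point marginals} if $AX$ and $BX$ are identically distributed for every $X\in\R^{N\times k}$.
\end{definition}

\subsection{Contributions of this Work}

We show that both kinds of information can be kept without any error. For fixed $k$ and $\delta$, we construct a matrix that has the moments of $G$ up to degree $N^{1-\delta}$, has its $k$-point marginals, and is applied in $\mathcal{O}(N\log N)$ operations in the worst case. One more logarithmic factor raises the degree to $cN$. The construction rests on the corresponding statement for Haar distributed orthogonal matrices.

The statement about moments cannot be obtained from marginals. Matching $t$-point marginals would match the moments up to degree $t$, but it requires $\Omega(Nt)$ real parameters. For Kac's walk, the result of \cite{PSV} needs more than $Nt^2$ steps for an approximate statement about degree $t$. The analyses of fast approximate designs that we know of stop at $t\asymp\sqrt N$ (see Section \ref{sec:prev}). Our degree is within a factor $\mathcal{O}((\log N)^2)$ of the largest one possible with the same number of plane rotations.

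As consequences, we obtain embeddings into $\ell_2$, $\ell_1$ and any other normed space with the Gaussian embedding dimension. They take time $\mathcal{O}(N\log m)$ for a single point, with no restriction on $p$. We also obtain subspace embeddings with the sharp Gaussian constants.

\subsection{Outline}

Section \ref{sec:background} reviews earlier work and the representation theory we need. Section \ref{sec:main} states the main theorems and three propositions on which they depend. These are proved in Sections \ref{sec:spreading} and \ref{sec:spectral}, and Section \ref{sec:exact} deduces the theorems. Section \ref{sec:emb} treats the consequences for embeddings, Section \ref{sec:lower} gives lower bounds, and Section \ref{sec:disc} discusses what remains open.

\section{Background and Previous Work}\label{sec:background}

\subsection{Notation and Basic Terms}

The letters $C,c$ denote positive absolute constants, and $C_k,c_k$ denote positive quantities with $C_k, c_k^{-1}\le(2k)^C$. Their values may change between occurrences. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $W_{I,J}$ is the submatrix with rows $I$ and columns $J$. For complex matrices we distinguish the transpose $Z^T$ from the adjoint $Z^*$. Operations are exact arithmetic operations on real numbers.

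Throughout, $G$ has independent $N(0,1)$ entries and $V$ is Haar distributed on the orthogonal group $O(N)$. For a power of two $q$, $H_q$ is the orthogonal $q\times q$ Hadamard matrix. A \emph{random sign matrix} is a diagonal matrix with independent uniform signs on the diagonal.

A \emph{gate} is an orthogonal matrix acting on only two coordinates, that is, a plane rotation or reflection. It is applied in $\mathcal{O}(1)$ operations. A signed permutation is a product of $\mathcal{O}(N)$ gates, $\mathrm{Id}_{N/q}\otimes H_q$ is a product of $\mathcal{O}(N\log q)$ gates, and any element of $O(b)$ is a product of at most $b^2$ gates.

\subsection{Fast Embeddings, Mixing and Designs}\label{sec:prev}

The embedding dimension $m\asymp\epsilon^{-2}\log p$ is optimal in $\ell_2$ under mild conditions \cite{LN}. It is attained in time $\mathcal{O}(N\log N)$ by Ailon and Chazelle \cite{AC} for $\log p$ up to about $N^{1/3}$. Ailon and Liberty \cite{AL} and Jain et al.\ \cite{JPS} reach about $N^{1/2}$. For $\ell_2\to\ell_1$, Dirksen, Mendelson and Stollenwerk \cite{DMS} achieve this time and dimension if $\epsilon\le(\log N)^{-5/2}$ and $\log p\le c\epsilon^2N/(\log N)^6$. Each of these works proves a tail bound for a particular functional of $Ax$.

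A second line of work compares distributions. Kac's walk, a product of random plane rotations, mixes on the sphere in $\mathcal{O}(N\log N)$ steps \cite{PS}. Pillai, Smith and Vaikuntanathan \cite{PSV} prove Wasserstein mixing for $k$ columns. For a parallel version of the walk on $\CC^N$, Chen et al.\ \cite{CQS} obtain total variation distance $\gamma$ for $k$ columns after $\mathcal{O}((k+\log N)\log\frac N\gamma)$ rounds of $N/2$ rotations. These errors are additive, so a union bound over $p$ points costs a further factor $\log p$ in the time.

Vaikuntanathan and Zamir \cite{VZ} conjecture that a Kac walk of nearly linear length cannot be efficiently distinguished from $V$. In support of this, \cite{PSV} shows that polynomials of degree $t$ do not distinguish the two after $\omega(Nt(t+\log N)\log N)$ steps. In quantum information, distributions with the Haar moments are called designs. Products of random permutations, signs and Clifford matrices can be applied to a vector in nearly linear time, and they give approximate unitary $t$-designs for $t$ up to about $\sqrt N$ \cite{MPSY,CHH}. Our low-degree construction has a similar form, but its analysis is different.

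\subsection{Representations of the Orthogonal Group}

Every irreducible representation $\pi$ of $O(N)$ is self-dual and occurs in some tensor power $(\CC^N)^{\otimes d}$. We take $\pi$ to be unitary and call the least such $d$ its \emph{degree}. Only the trivial representation has degree $0$. If $\pi''$ occurs in $\pi\otimes\pi'$, then $\pi$ occurs in $\pi''\otimes\pi'$ by self-duality. Hence
\begin{equation}\label{eq:triangle}
|\deg\pi-\deg\pi'|\le\deg\pi''\le\deg\pi+\deg\pi'.
\end{equation}

Let $\mathcal{P}_d$ be the space of homogeneous polynomials of degree $d$ in the entries of $Z\in\CC^{N\times k}$. The group acts on it through the translates $f(UZ)$. Let $\mathcal{F}^{(k)}$ be the set of irreducible representations occurring in some $\mathcal{P}_d$. We use the following classical facts, for which see \cite{KV} and Chapters 5 and 10 of \cite{GW}.

\begin{prop}\label{prop:rep}
\begin{enumerate}
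\item For $k<N/2$, the members $\pi_\lambda$ of $\mathcal{F}^{(k)}$ are indexed by integers $\lambda_1\ge\dots\ge\lambda_k\ge\lambda_{k+1}=0$. The representation $\pi_\lambda$ has degree $d=\sum_j\lambda_j$ and is realized on the span of the translates of
\[
\Delta_\lambda(Z)=\prod_{j=1}^k\Big(\det\,(Z_{2a-1,b}+iZ_{2a,b})_{a,b\le j}\Big)^{\lambda_j-\lambda_{j+1}}\in\mathcal{P}_d.
\]
\item Every polynomial in $Y\in\CC^{b\times k}$ that is invariant under left multiplication by $O(b)$ is a polynomial in the entries of $Y^TY$.
\end{enumerate}
\end{prop}

The next observation lets us estimate $\|\E\pi(U)\|$ in any convenient norm, with no factor depending on the dimension.

\begin{lem}\label{lem:anynorm}
Let $\rho$ be a finite-dimensional representation of $O(N)$ equipped with an invariant norm, and let $U\in O(N)$ be random. If $T=\E\rho(U^{-1})$ has operator norm at most $\gamma$ with respect to this norm, then $\|\E\pi(U)\|\le\sqrt\gamma$ for every irreducible $\pi$ occurring in $\rho$.
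\end{lem}

\begin{proof}
With respect to an invariant inner product, $T^*=\E\rho(U)$. This is an average of isometries of the given norm. So the spectral radius of $T^*T$, which is the squared spectral norm of $T$, is at most $\gamma$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:haar}
Let $N$ be a power of two, $k\ge1$ and $1\le t\le cN$. There is a random matrix $U\in O(N)$ that is always a product of at most
\[
C\Big(k^C+\frac{\log N}{\log(N/t)}\Big)N\log N
\]
gates and has the same moments up to degree $t$ and the same $k$-point marginals as $V$.
\end{thm}

\begin{thm}\label{thm:gauss}
Let $m\le N$, $k\ge1$, $\delta\in(0,1)$ and $1\le t\le N^{1-\delta}$. There is a random matrix $A\in\R^{m\times N}$ with the same moments up to degree $t$ and the same $k$-point marginals as $G$, such that $A$ and $A^T$ can always be applied to a vector in $\mathcal{O}_{k,\delta}(N\log(m+t))$ operations. For $t\le cN$, the same holds with $\mathcal{O}_k(N(\log N)^2)$ operations.
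\end{thm}

The construction alternates simple random matrices with one fixed matrix of the following kind. Here $C_0$ is a sufficiently large absolute constant and $\mathbf{1}$ is the vector of ones.

\begin{definition}\label{def:spreading}
A matrix $W\in O(N)$ is \emph{spreading} if
\begin{align}
\|W_{I,J}\|&\le C_0(\sigma/N)^{1/50}&&\text{for all $\sigma$ and all $I,J$ with }|I|,|J|\le\sigma,\label{eq:W1}\\
\|\Gamma-N^{-1}\mathbf{1}\mathbf{1}^T\|&\le C_0N^{-1/200}&&\text{where }\Gamma_{ij}=W_{ij}^2.\label{eq:W2}
\end{align}
\end{definition}

The Hadamard matrix violates (\ref{eq:W1}) because of the indicator vectors of subspaces of $\mathbb{F}_2^n$. The same vectors underlie the lower bounds in \cite{BK}.

\begin{prop}\label{prop:spreading}
For every power of two $N\ge C$, there is an explicit random product of $\mathcal{O}(N\log N)$ gates that is spreading with probability at least $1-\exp(-N^c)$.
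\end{prop}

\begin{prop}[Low degrees]\label{prop:low}
There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Let $W$ be spreading and let $S,S'$ be independent uniform signed permutation matrices. Then every irreducible representation $\pi$ of degree $1\le d\le c_0N$ satisfies
\[
\|\E\pi(S'WS)\|\le(d/N)^{d/600}.
\]
\end{prop}

\begin{prop}[High degrees]\label{prop:high}
For every $k$ there is a power of two $b\le C_k$ with the following property. Let $N\ge C_k$ be a power of two and let $W$ be spreading. Let $R,R',R''$ be independent block diagonal matrices with independent Haar distributed blocks in $O(b)$. Then every $\pi\in\mathcal{F}^{(k)}$ of degree $d\ge c_0N$ satisfies
\[
\|\E\pi(R''WR'WR)\|\le(2+d/N)^{-c_kN}.
\]
\end{prop}

\begin{rem}\label{rem:sampling}
The distribution of $U$ is obtained from that of a product $\tilde U$ of independent copies of $S'WS$ and $R''WR'WR$ by multiplying with a density between $1-N^{-a}$ and $1+N^{-a}$. Here $a\ge1$ can be any constant, at the cost of a factor $\mathcal{O}(a)$ in the number of gates. Given $W$, sampling $\tilde U$ requires only signs, permutations and small Haar matrices. Every event has the same probability under $U$ and $\tilde U$ up to this factor, however small that probability is. An algorithm can therefore use $\tilde U$ and ignore the density.
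\end{rem}

\section{A Fast Spreading Matrix -- Proof of Proposition \ref{prop:spreading}}\label{sec:spreading}

We use two known ideas. Random signs take care of the small entries of a vector, as in \cite{KW}. Expansion prevents a small support from filling many blocks, as in \cite{GLR}.

Call a random matrix $W\in O(N)$ \emph{$(s,\epsilon,\gamma)$-incoherent} if for all subsets $\mathcal{X},\mathcal{Y}$ of the unit ball with at most $e^s$ elements each,
\[
\PP\Big(\max_{x\in\mathcal{X},\,y\in\mathcal{Y}}|\langle y,Wx\rangle|>\epsilon\Big)\le\gamma.
\]
This property is preserved under multiplication on either side by orthogonal matrices independent of $W$.

Let $\mathcal{N}_\ell$ be a union of $\frac14$-nets of the unit spheres of all $\ell$-dimensional coordinate subspaces, chosen so that $|\mathcal{N}_\ell|\le(9eN/\ell)^\ell$. The maximum modulus of a bilinear form on pairs of $\ell$-sparse unit vectors is at most twice its maximum modulus on $\mathcal{N}_\ell\times\mathcal{N}_\ell$.

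\subsection{Passing to Larger Sets}

\begin{lem}\label{lem:step}
Let $g\ge2^{10}$ and $s\ge g^{10}$ be powers of two with $g^{30}\le N/s\le g^{60}$. There is a random product $F$ of $\mathcal{O}(N\log g)$ gates with the following property. If $W'$ is $(s/g,\epsilon,\gamma)$-incoherent, $F'$ is a copy of $F$, and $F,F',W'$ are independent, then $F'^TW'F$ is $(s,\ 288\epsilon+624/g,\ \gamma+68e^{-s/g^9})$-incoherent.
\end{lem}

\begin{proof}
Divide the coordinates into blocks of size $q=g^8$. With independent random sign matrices $D_i$ and uniform permutation matrices $\Pi_i$, set
\[
L_i=D_i(\mathrm{Id}\otimes H_q)\Pi_i,\qquad F=L_{11}\cdots L_1D_0.
\]

\emph{Expansion.} Let $2\le i\le11$ and $a=s/g^{i-2}$. Say that $\Pi_i$ \emph{expands} if for every union of $a$ blocks, fewer than $a/g$ blocks receive more than $g^2$ of its coordinates under $\Pi_i$. If this fails, then some $a$ blocks send at least $ag$ coordinates into some $a/g$ blocks. There are at most $(N/a)^{2a}$ choices for the two sets of blocks. For each choice, the probability is at most
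\[
\binom{aq}{ag}\Big(\frac{aq}{gN}\Big)^{ag}\le\Big(\frac{eg^{14}a}{N}\Big)^{ag}\le\Big(\frac aN\Big)^{ag/2},
\]
since $N/a\ge g^{30}$. So $\Pi_i$ fails to expand with probability at most $e^{-a}$. All these permutations in $F$ and $F'$ thus expand, except with probability $20e^{-s/g^9}$.

\emph{Decomposition.} Let $\|x\|_2\le1$. Write $x=w_0+D_0u_0$, where $D_0u_0$ consists of the $g^2s$ largest entries of $x$ in modulus. Then $\|w_0\|_\infty\le1/(g\sqrt s)$.

For $i=1,\dots,11$, let $v_i$ consist of the $\ell=s/g^2$ largest entries of $u_{i-1}$. The entries of $\Pi_i(u_{i-1}-v_i)$ are at most $g/\sqrt s$ in modulus. Call a block \emph{crowded} if it contains more than $g^2$ non-zero entries of this vector. Write
\[
L_i(u_{i-1}-v_i)=D_iw_i+u_i,
\]
where $u_i$ is the part on the crowded blocks. Then $\|u_i\|_2\le1$ and
\[
\|w_i\|_\infty\le g^2\cdot q^{-1/2}\cdot g/\sqrt s=1/(g\sqrt s).
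\]
The vector $u_1$ occupies at most $s$ blocks. If the permutations expand, then by induction $u_i$ occupies at most $s/g^{i-1}$ blocks, so $u_{11}$ is $\ell$-sparse. We obtain $Fx=x^\circ+x'$ with
\[
x^\circ=\sum_{i=0}^{11}L_{11}\cdots L_{i+1}D_iw_i,\qquad x'=u_{11}+\sum_{i=1}^{11}L_{11}\cdots L_iv_i.
\]
Decompose $F'y=y^\circ+y'$ in the same way. Then
\[
\langle F'y,W'Fx\rangle=\langle F'y,W'x^\circ\rangle+\langle y^\circ,W'x'\rangle+\langle y',W'x'\rangle.
\]

\emph{The three terms.} The first term is a sum of $12$ expressions $\langle z,D_iw_i\rangle$, where $\|z\|_2\le1$ and the pair $(z,w_i)$ is independent of $D_i$. By Hoeffding's inequality, each exceeds $4/g$ in modulus with probability at most $2e^{-8s}$. The second term is treated likewise, using $\|x'\|_2\le12$. By a union bound over $\mathcal{X}\times\mathcal{Y}$, the two terms together are at most $624/g$ in modulus, except with probability $48e^{-6s}$.

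For the third term, condition on $F$ and $F'$. The union of the $12$ sets $L_{11}\cdots L_i\,\mathcal{N}_\ell$, $1\le i\le12$, has at most $12(9eg^{62})^\ell\le e^{g\ell}=e^{s/g}$ elements, and the same holds for $F'$. Applying the incoherence of $W'$ to these two unions bounds the third term by $12^2\cdot2\epsilon$, except with probability $\gamma$.
\end{proof}

\subsection{The Construction}

For independent random sign matrices $D,D'$, the matrix $D'H_ND$ is $(N^{1/4},9N^{-1/16},4e^{-6N^{1/4}})$-incoherent. To see this, separate the entries of $x$ and $y$ that exceed $N^{-3/16}$ in modulus. These parts have $\ell_1$ norm at most $N^{3/16}$, so together they contribute at most $N^{-1/8}$. By Hoeffding's inequality, the remaining part of $x$ contributes at most $4N^{-1/16}$ except with probability $2e^{-8N^{1/4}}$. The same holds for the remaining part of $y$.

Let $N/s_0$ be a large absolute constant that is a power of two. Let $g_j$ be the largest power of two with $g_j^{30}\le N/s_j$, and put $s_{j+1}=s_j/g_j$. Stop at the first index $j^*$ with $s_{j^*}\le N^{1/4}$. For $j<j^*$ we have $g_j\le N^{1/40}$, so Lemma \ref{lem:step} applies to $(g_j,s_j)$ and $s_j/g_j^9\ge N^{1/40}$. If $N/s_0$ is large enough, then also $g_{j+1}\ge\frac12g_j^{31/30}\ge576g_j$.

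Put $W_{j^*}=D'H_ND$ and obtain $W_j$ from $W_{j+1}$ by Lemma \ref{lem:step}. Since $g_{j^*}\le N^{1/30}$, downward induction shows that $W_j$ is $(s_j,1248/g_j,\exp(-N^c))$-incoherent. Finally set
\[
W=H_ND_\xi W_0,
\]
where $D_\xi$ is a new random sign matrix with diagonal $\xi$. As $\prod_{j<j^*}g_j\le N$, this is a product of $\mathcal{O}(N\log N)$ gates. Both $W$ and $W_0$ inherit the incoherence of every $W_j$.

\emph{Condition (\ref{eq:W1}).} Fix $\sigma$ and put $s=\sigma\log(9eN/\sigma)$. If $s>s_0$, then $\sigma\ge cN$ and there is nothing to prove. Otherwise take the largest $j\le j^*$ with $s_j\ge s$. Incoherence applied to $\mathcal{N}_\sigma$ gives $\|W_{I,J}\|\le C/g_j$ for all $I,J$ of size at most $\sigma$. If $j<j^*$, then $N/s<N/s_{j+1}\le(2g_j)^{31}$. If $j=j^*$, then $g_j\ge\frac12N^{1/40}$. In both cases $g_j\ge c(N/\sigma)^{1/50}$. A union bound over $\sigma$ proves (\ref{eq:W1}) for both $W$ and $W_0$.

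\emph{Condition (\ref{eq:W2}).} Fix a value of $W_0$ satisfying (\ref{eq:W1}). Let $u,v$ be its $i$-th and $j$-th columns, indexed by $\mathbb{F}_2^{\log_2N}$. Their entries are at most $CN^{-1/50}$ in modulus. By orthogonality of characters,
\[
N(\Gamma^T\Gamma)_{ij}=\sum_{a_1+a_2+a_3+a_4=0}\xi_{a_1}\xi_{a_2}\xi_{a_3}\xi_{a_4}u_{a_1}u_{a_2}v_{a_3}v_{a_4}=1+2\langle u,v\rangle^2-2\sum_au_a^2v_a^2+X,
\]
where $X$ collects the terms with four distinct indices. Three of the indices determine the fourth, so $\E X^2\le24\|v\|_\infty^2$. Bonami's inequality for Rademacher polynomials of degree four gives $\|X\|_{L^r}\le r^2\|X\|_{L^2}$ for $r\ge 2$. Hence $|X|\le N^{-1/100}$ for all $i,j$, except with probability $\exp(-N^c)$.

The symmetric matrix $\Gamma^T\Gamma-N^{-1}\mathbf{1}\mathbf{1}^T$ then has absolute row sums at most $CN^{-1/100}$. Since $\Gamma$ is doubly stochastic, the spectral norm of this matrix equals $\|\Gamma-N^{-1}\mathbf{1}\mathbf{1}^T\|^2$. This proves (\ref{eq:W2}) and Proposition \ref{prop:spreading}.

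\section{Spectral Estimates -- Proofs of Propositions \ref{prop:low} and \ref{prop:high}}\label{sec:spectral}

Orthogonal matrices preserve $Z^TZ$, so averaging cannot reduce polynomials in this matrix. Both proofs remove them by setting $Z^TZ=0$. The first does so algebraically, and the second evaluates polynomials at complex points where the equation holds.

\subsection{Low Degrees}

In this subsection $k$ is arbitrary, and no constant depends on it. This is what allows the degree to be proportional to $N$. For $f\in\mathcal{P}_d$ put
\[
\|f\|_\infty=\max\{|f(Z)|:Z\in\CC^{N\times k},\ \|Z\|_F\le1\}.
\]
Let $\mathcal{I}_d\subseteq\mathcal{P}_d$ be the degree $d$ part of the ideal generated by the entries of $Z^TZ$. It is an invariant subspace. Let $h_s(Z)$ be the largest Frobenius norm of a submatrix consisting of $s$ rows of $Z$.

The following lemma says that, modulo the ideal, a symmetric polynomial can only be large at matrices concentrated on few rows.

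\begin{lem}\label{lem:symmetric}
Let $1\le n\le N$ and let $f\in\mathcal{P}_{2n}$ be invariant under signed permutations of the rows. There is $\tilde f\in f+\mathcal{I}_{2n}$ such that for all $1\le s\le N$ and $\|Z\|_F\le1$,
\[
|\tilde f(Z)|\le\|f\|_\infty\,e^{6n}\big(h_s(Z)^2+\sqrt{n/s}\big)^n.
\]
\end{lem}

\begin{proof}
Assume $\|f\|_\infty=1$. Let $z_1,\dots,z_N\in\CC^k$ be the rows of $Z$, written as column vectors, and let $w_i=\|z_i\|_2^2$. By sign invariance, $f=\sum_{|\nu|=n}f_\nu$, where $f_\nu$ is homogeneous of degree $2\nu_i$ in $z_i$. Averaging over phases of the rows shows $\|f_\nu\|_\infty\le1$. Rescaling row $i$ to squared norm $\nu_i/n$ then gives, in multi-index notation,
\begin{equation}\label{eq:cauchy}
|f_\nu(Z)|\le\prod_{i:\,\nu_i>0}(nw_i/\nu_i)^{\nu_i}\le n^n\,w^\nu/\nu!.
\end{equation}

Write $\nu=\mu+\mathbf{1}_J$, where $J=\{i:\nu_i=1\}$, so that no entry of $\mu$ equals $1$. Fix $\mu$, let $I$ be its support, and put $r=n-|\mu|$. By permutation invariance there is a single polynomial $B_\mu$ such that
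\[
f_{\mu+\mathbf{1}_J}(Z)=B_\mu\big((z_i)_{i\in I};(z_j)_{j\in J}\big)
\]
for all sets $J$ of size $r$ disjoint from $I$. It is symmetric in its last $r$ arguments and a quadratic form in each of them.

Introduce commuting variables $x_1,\dots,x_N$. Define a linear map $\beta_\mu$ from the forms of degree $r$ in these variables to $\mathcal{P}_{2n}$ by
\[
\beta_\mu(x_{j_1}\cdots x_{j_r})(Z)=B_\mu\big((z_i)_{i\in I};z_{j_1},\dots,z_{j_r}\big).
\]
Here the indices may repeat and may lie in $I$. This map has two properties.
\begin{itemize}
\item Since (\ref{eq:cauchy}) holds for arbitrary values of the rows, $|\beta_\mu(x^\kappa)(Z)|\le n^nw^{\mu+\kappa}/\mu!$.
\item A quadratic form in $z_j$ is a linear form in $z_jz_j^T$, and $\sum_jz_jz_j^T=Z^TZ$. So $\beta_\mu$ maps multiples of $x_1+\dots+x_N$ into $\mathcal{I}_{2n}$.
\end{itemize}

Let $[\,\cdot\,]_r$ denote the degree $r$ part of a power series. Then $f=\sum_\mu\beta_\mu\big([\prod_{j\notin I}(1+x_j)]_r\big)$, where $I$ and $r$ depend on $\mu$. Define
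\[
\tilde f=\sum_\mu\beta_\mu\Big(\Big[e^{-(x_1+\dots+x_N)}\prod_{j\notin I}(1+x_j)\Big]_r\Big).
\]
By the second property, $\tilde f-f\in\mathcal{I}_{2n}$.

Replacing the Taylor coefficients of $e^{-x}$ and $(1+x)e^{-x}$ by their absolute values gives $e^x$ and $\phi(x)=2+(x-1)e^x$, respectively. For any $\theta>0$, the first property therefore yields
\begin{align*}
\theta^n|\tilde f(Z)|&\le n^n\sum_\mu\ \prod_{i\in I}\frac{(\theta w_i)^{\mu_i}}{\mu_i!}e^{\theta w_i}\prod_{j\notin I}\phi(\theta w_j)\\
&\le n^n\prod_{i=1}^N\Big(\phi(\theta w_i)+e^{\theta w_i}\big(e^{\theta w_i}-1-\theta w_i\big)\Big)=n^n\prod_{i=1}^N\Big(1+\big(e^{\theta w_i}-1\big)^2\Big).
\end{align*}
For $x\ge0$ we have $1+(e^x-1)^2\le\exp(3\min\{x,x^2\})$. The $s$ largest $w_i$ sum to $h_s(Z)^2$, and the squares of the others sum to at most $1/s$. So the last product is at most $\exp(3\theta h_s(Z)^2+3\theta^2/s)$. For $\theta=n/(h_s(Z)^2+\sqrt{n/s})$ this is at most $e^{6n}$.
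\end{proof}

\begin{lem}\label{lem:flat}
Let $W$ be spreading, let $S$ be a uniform signed permutation matrix, and let $1\le n\le N$. Put $\alpha=n/N$ and $s=\lceil\alpha^{2/3}N\rceil$. If $\|Z\|_F\le1$, then $\|h_s(WSZ)\|_{L^{2n}}\le C\alpha^{1/150}$.
\end{lem}

\begin{proof}
Condition on the permutation and absorb it into $Z$, so that $S=D_\xi$ is a random sign matrix. Let $Z'$ consist of the $\sigma=\lceil\alpha^{1/3}N\rceil$ longest rows of $Z$, and put $Z''=Z-Z'$. By (\ref{eq:W1}), $h_s(WD_\xi Z')\le C\alpha^{1/150}$ for every $\xi$.

The rows of $Z''$ have norm at most $\sigma^{-1/2}$. For a set $I$ of $s$ rows, let $F_I(\xi)$ be the Frobenius norm of these rows of $WD_\xi Z''$. As a function on $\R^N$, $F_I$ is convex and $\sigma^{-1/2}$-Lipschitz, and $\E F_I^2\le s/\sigma$. Talagrand's concentration inequality for convex Lipschitz functions \cite[Chapter 4]{Led} gives
\[
\PP\big(F_I>\sigma^{-1/2}(2\sqrt s+u)\big)\le2e^{-u^2/16}\qquad(u\ge0).
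\]
A union bound over $I$ and integration of the tail show that
\[
\|h_s(WD_\xi Z'')\|_{L^{2n}}\le C\sqrt{\frac{s\log(eN/s)+n}{\sigma}}\le C\alpha^{1/6}\sqrt{\log(e/\alpha)}.
\]
Since $h_s$ is a norm, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
If $d$ is odd, then $\E\pi(S)=0$ because $S$ and $-S$ have the same distribution. So let $d=2n$ and take $k=d$. Then $\mathcal{P}_d$ contains $(\CC^N)^{\otimes d}$ and hence $\pi$. The subspace $\mathcal{I}_d$ is a quotient of a sum of copies of $\mathcal{P}_{d-2}$, so it does not contain $\pi$. Thus $\pi$ occurs in $\mathcal{P}_d/\mathcal{I}_d$. We equip this space with the quotient norm of $\|\cdot\|_\infty$, which is invariant.

Given $f_0\in\mathcal{P}_d$, apply Lemma \ref{lem:symmetric} to $f(Z)=\E f_0(S'Z)$. Modulo $\mathcal{I}_d$, the polynomial $\E f_0(S'WSZ)$ equals $\E\tilde f(WSZ)$. With $s$ and $\alpha$ as in Lemma \ref{lem:flat} we have $\sqrt{n/s}\le\alpha^{1/6}$, and so
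\[
|\E\tilde f(WSZ)|\le\|f_0\|_\infty(C\alpha^{1/75})^n\qquad\text{for }\|Z\|_F\le1.
\]
Lemma \ref{lem:anynorm} gives $\|\E\pi(S'WS)\|\le(C\alpha^{1/75})^{n/2}$. If $c_0$ is small enough, this is at most $\alpha^{n/300}\le(d/N)^{d/600}$.
\end{proof}

\subsection{High Degrees}

By (\ref{eq:W1}) there is an absolute constant $\beta$, which we take to be a negative power of two, such that
\begin{equation}\label{eq:tenth}
\|W_{I,J}\|\le\tfrac1{10}\qquad\text{whenever }|I|,|J|\le\beta N.
\end{equation}
Put $\tau=(100k)^{-2}$, let $b$ be the least power of two with $b\ge24k^2/(\beta^2\tau)$, and put $M=N/b$. We divide $Z\in\CC^{N\times k}$ into blocks $Z_1,\dots,Z_M\in\CC^{b\times k}$. In this subsection, $W_{li}$ denotes a $b\times b$ block of $W$.

Call $Z$ \emph{null} if $Z^TZ=0$. Call $Z$ \emph{diffuse} if its squared Frobenius norm is at least $\frac14$ after the $\beta M$ blocks of largest Frobenius norm have been removed.

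Takagi's factorization of a complex symmetric matrix gives unitary matrices $\Phi_i$ and nonnegative diagonal matrices $\Sigma_i$ with $(Z_i\Phi_i)^T(Z_i\Phi_i)=\Sigma_i$. We fix a measurable choice. Let $Z^\flat$ be the matrix whose $i$-th block is $\Sigma_i^{1/2}\Phi_i^*$ followed by $b-k$ rows of zeros. Since $\tr\Sigma_i=\|\re(Z_i\Phi_i)\|_F^2-\|\im(Z_i\Phi_i)\|_F^2$, we have
\begin{equation}\label{eq:flat}
(Z_i^\flat)^TZ_i^\flat=Z_i^TZ_i,\qquad\|Z_i\|_F^2-\|Z_i^\flat\|_F^2=2\|\im(Z_i\Phi_i)\|_F^2.
\end{equation}
By Proposition \ref{prop:rep}, a polynomial invariant under $O(b)^M$ takes the same value at $Z$ as at the shorter matrix $Z^\flat$. This is an instance of passing to a minimal vector in the sense of Kempf and Ness \cite{KN}. The next lemma shows that for null matrices the decrease in norm is rarely small.

\begin{lem}\label{lem:smallball}
Let $Z$ be null and diffuse with $\|Z\|_F\le1$. Assume that its $i$-th block is a matrix $X_i\in\CC^{k\times k}$ followed by rows of zeros. If $N\ge C_k$ and $0<\zeta\le\sqrt\tau$, then
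\[
\PP\big(\|Z\|_F^2-\|(WRZ)^\flat\|_F^2\le2\zeta^2\big)\le(C_k\zeta)^{c_kN}.
\]
\end{lem}

\begin{proof}
The blocks of $Y=WRZ$ are $Y_l=\sum_iW_{li}\Theta_iX_i$, where the $\Theta_i\in\R^{b\times k}$ are independent uniform matrices with orthonormal columns. The group $U(k)$ has a $\zeta$-net of size at most $(3/\zeta)^{2k^2}$ in the spectral norm. By (\ref{eq:flat}), on the event in question there are $\Phi_1,\dots,\Phi_M$ in this net with
\begin{equation}\label{eq:event}
\sum_l\|\im(Y_l\Phi_l)\|_F^2\le4\zeta^2.
\end{equation}
We fix $\Phi_1,\dots,\Phi_M$ and bound the probability of (\ref{eq:event}).

Let $\mathcal{L}$ index all blocks of $Z$ except the $\beta M$ largest ones. Then $\|X_i\|_F^2\le1/(\beta M)$ for $i\in\mathcal{L}$. Call an index $l$ \emph{active} if $\sum_{i\in\mathcal{L}}\|\im(X_i\Phi_l)\|_F^2\ge\tau$.

\medskip
\emph{Case 1: fewer than $\beta M$ indices are active.} We show that (\ref{eq:event}) is impossible. Pick an inactive index $l_0$. Replacing $Z$ by $Z\Phi_{l_0}$ and each $\Phi_l$ by $\Phi_{l_0}^*\Phi_l$, we may assume $\Phi_{l_0}=\mathrm{Id}$.

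Stack the $X_i$ with $i\in\mathcal{L}$ into one matrix $X$. Then $\|\im X\|_F^2<\tau$ and $\|\re X\|_F^2\ge\frac15$. Let $\sigma\le1$ be the largest singular value of $\re X$, with unit right singular vector $u\in\R^k$. We have $\sigma^2\ge1/(5k)=20\sqrt\tau$.

If $l$ is inactive, then $\|\re X\,\im\Phi_l\|_F\le2\sqrt\tau$, and therefore $\|\im(\Phi_l^*u)\|_2\le2\sqrt\tau/\sigma$. Writing $Y_lu=(Y_l\Phi_l)(\Phi_l^*u)$, we obtain
\[
\|\im(Y_lu)\|_2\le\|\im(Y_l\Phi_l)\|_F+\frac{2\sqrt\tau}\sigma\|Y_l\|_F.
\]
Put $v=\im(RZu)$, so that $Wv=\im(Yu)$. If (\ref{eq:event}) holds, the part of $Wv$ on the inactive blocks has norm at most $2\zeta+2\sqrt\tau/\sigma$. The part of $v$ on $\mathcal{L}$ has norm at most $\sqrt\tau$. So by (\ref{eq:tenth}), the part of $Wv$ on the active blocks has norm at most $\frac1{10}\|v\|_2+\sqrt\tau$. Together,
\[
\tfrac9{10}\|v\|_2\le2\zeta+2\sqrt\tau/\sigma+\sqrt\tau\le\sigma/4.
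\]
But $(RZu)^T(RZu)=0$, which implies $\|v\|_2=\|\re(RZu)\|_2\ge\sigma$. This is a contradiction.

\medskip
\emph{Case 2: at least $\beta M$ indices are active.} Consider the real linear map
\[
\Lambda:(\R^{b\times k})^{\mathcal{L}}\to(\R^{b\times k})^M,\qquad\Lambda(\Theta)_l=\sum_{i\in\mathcal{L}}W_{li}\Theta_i\im(X_i\Phi_l).
\]
After conditioning on the $\Theta_i$ with $i\notin\mathcal{L}$, the event (\ref{eq:event}) says that $\Lambda(\Theta)$ lies in a fixed ball of radius $2\zeta$.

We first show that $\Lambda$ has many large singular values. Since $W$ is orthogonal and the $\Phi_l$ are unitary, $\|\Lambda\|^2\le1/(\beta M)$. Its squared Hilbert-Schmidt norm is
\[
\sum_l\sum_{i\in\mathcal{L}}\|W_{li}\|_F^2\,\|\im(X_i\Phi_l)\|_F^2.
\]
If every $\|W_{li}\|_F^2$ is replaced by $b^2/N$, this sum is at least $b\beta\tau$. To bound the error of this replacement, note that
\[
2\|\im(X_i\Phi_l)\|_F^2=\|X_i\|_F^2-\re\tr(X_i^TX_i\Phi_l\Phi_l^T).
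\]
This is the real part of a sum of $k^2+1$ products, each of a function of $i$ bounded by $1/(\beta M)$ and a function of $l$ bounded by $1$. By (\ref{eq:W2}), the error is thus at most $k^2C_0N^{-1/200}b/\beta$, which is at most $b\beta\tau/2$ for $N\ge C_k$. The domain of $\Lambda$ has dimension at most $Nk$. It follows that at least
\[
r=\lceil\beta^2\tau N/4\rceil
\]
of its squared singular values are at least $b\beta\tau/(4Nk)$.

Next we compare $\Theta$ with a Gaussian vector. Let $G_i\in\R^{b\times k}$ be independent matrices with independent $N(0,1/b)$ entries. By the polar decomposition we can write $G_i=\Theta_iP_i$, where $P_i=(G_i^TG_i)^{1/2}$ is independent of $\Theta_i$. Since $\E\|P_i^2-\mathrm{Id}\|_F^2=k(k+1)/b\le\frac18$, the spectrum of $P_i$ lies in $[\frac12,2]$ with probability at least $\frac12$. The symmetric matrices with such a spectrum have a $\zeta$-net of size at most $(5/\zeta)^{k^2}$. So one of them, say $P$, satisfies $\PP(\|P_i-P\|\le\zeta)\ge(\zeta/10)^{k^2}$.

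The event that $\|P_i-P\|\le\zeta$ for all $i\in\mathcal{L}$ is independent of $\Theta$. On this event, the Gaussian vector $g=\Lambda\big((G_iP^{-1})_i\big)$ is within distance $2\zeta\sqrt{k/\beta}$ of $\Lambda(\Theta)$. The covariance of $g$ dominates $\Lambda\Lambda^T/(4b)$, so it has $r$ eigenvalues of size at least $\omega^2=\beta\tau/(16Nk)$. Bounding the density in these $r$ directions shows that $g$ lies in a given ball of radius $\varrho$ with probability at most $(e\varrho^2/(r\omega^2))^{r/2}\le(C_k\varrho)^r$. Hence (\ref{eq:event}) has probability at most $(10/\zeta)^{k^2M}(C_k\zeta)^r$.

\medskip
A union bound over the net now gives the bound $(10/\zeta)^{3k^2M}(C_k\zeta)^r$. Our choice of $b$ ensures $3k^2M\le r/2$, so this is at most $(C_k\zeta)^{r/2}$ after enlarging $C_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
Realize $\pi=\pi_\lambda$ as in Proposition \ref{prop:rep}. On this space, let $\|f\|_0$ be the maximum of $|f(Z)|$ over null matrices with $\|Z\|_F\le1$. This seminorm is invariant. It is not zero, because $\Delta_\lambda$ does not vanish at the null matrix with columns $e_{2a-1}-ie_{2a}$. By irreducibility it is a norm.

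Let $Z$ be null with $\|Z\|_F\le1$, and define the null matrices
\[
Z^{(0)}=Z^\flat,\qquad Z^{(1)}=(WRZ^{(0)})^\flat,\qquad Z^{(2)}=(WR'Z^{(1)})^\flat.
\]
Averaging over each of $R''$, $R'$ and $R$ produces a polynomial invariant under $O(b)^M$. Three applications of (\ref{eq:flat}) therefore give
\begin{equation}\label{eq:path}
|\E f(R''WR'WRZ)|=|\E f(R''Z^{(2)})|\le\|f\|_0\,\E\|Z^{(2)}\|_F^d.
\end{equation}

Let $\zeta\le\sqrt\tau$ and consider the event $\|Z^{(2)}\|_F^2\ge1-2\zeta^2$. On this event, each step loses at most $2\zeta^2$ of the squared norm. If $Z^{(0)}$ is diffuse, we apply Lemma \ref{lem:smallball} to the first step. If it is not, then by (\ref{eq:tenth}) any $\beta M$ blocks of $WRZ^{(0)}$ have total Frobenius norm at most $\frac1{10}+\frac12$. By (\ref{eq:flat}) the same is true of $Z^{(1)}$. On our event, $Z^{(1)}$ is then diffuse, and we apply the lemma to the second step, conditionally on $R$. In both cases,
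\[
\E\|Z^{(2)}\|_F^d\le e^{-\zeta^2d}+(C_k\zeta)^{c_kN}.
\]
Choose $\zeta=\min\{\sqrt\tau,C_k^{-1}\}\,(2+d/N)^{-1/4}$. For $d\ge c_0N$ and $N\ge C_k$, the right-hand side is at most $(2+d/N)^{-c_kN}$ with a smaller $c_k$. The claim follows from (\ref{eq:path}) and Lemma \ref{lem:anynorm}.
\end{proof}

\section{From Approximate to Exact -- Proofs of Theorems \ref{thm:haar} and \ref{thm:gauss}}\label{sec:exact}

Alon and Lovett \cite{AlLo} showed that a distribution on permutations which is very nearly $2k$-wise independent can be reweighted to be exactly $k$-wise independent. We need a version with infinitely many constraints. The rapid decay in the degree keeps the weights positive.

\begin{lem}\label{lem:exact}
Let $N\ge6$ and $B\ge7$. Let $\mathcal{F}\subseteq\mathcal{F}'$ be sets of irreducible representations of $O(N)$. Assume that $\mathcal{F}$ contains the trivial representation and that $\mathcal{F}'$ contains all constituents of $\pi\otimes\pi'$ for $\pi,\pi'\in\mathcal{F}$. Let $1=K_0<N\le K_1\le K_2\le\dots$ satisfy
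\[
K_{d+e}\le K_dK_e,\qquad\sum_{d\ge1}K_d^{-1}\le1,\qquad\sum_{\pi\in\mathcal{F}',\,\deg\pi=d}\dim\pi\le K_d.
\]
Let $\tilde U\in O(N)$ be random with $\|\E\pi(\tilde U)\|\le K_{\deg\pi}^{-B}$ for all $\pi\in\mathcal{F}'$. Then there is a continuous function $\psi:O(N)\to\R$ with $|\psi-1|\le N^{6-B}$ such that
\[
\E\,\psi(\tilde U)f(\tilde U)=\E f(V)
\]
for every matrix coefficient $f$ of a representation in $\mathcal{F}$.
\end{lem}

\begin{proof}
Let $\mathcal{E}_d$ be the space of real-valued functions spanned by the matrix coefficients of the members of $\mathcal{F}$ of degree $d$. These spaces are mutually orthogonal in $L^2$ of the Haar measure. Each is translation invariant and has dimension at most $K_d^2$. Hence $\sup|f|\le K_d\|f\|_{L^2}$ for $f\in\mathcal{E}_d$.

Define operators $T_{de}:\mathcal{E}_e\to\mathcal{E}_d$ by
\[
\langle f,T_{de}f'\rangle=\E f(\tilde U)f'(\tilde U)-\E f(V)f'(V).
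\]
For $j\ge1$ put
\[
\varphi_j(V)=\sum_{\pi\in\mathcal{F}',\,\deg\pi=j}\dim\pi\cdot\tr\big(\pi(V)^*\,\E\pi(\tilde U)\big),
\]
so that $|\varphi_j|\le K_j^{2-B}$. The product $ff'$ is a combination of matrix coefficients of members of $\mathcal{F}'$, whose degrees are at least $|d-e|$ by (\ref{eq:triangle}). With $j_0=\max\{1,|d-e|\}$, Schur's orthogonality relations give
\[
\langle f,T_{de}f'\rangle=\sum_{j\ge j_0}\E f(V)f'(V)\varphi_j(V),\qquad\text{so}\qquad\|T_{de}\|\le\sum_{j\ge j_0}K_j^{2-B}\le K_{j_0}^{3-B}.
\]

Consider the Banach space of sequences $(\psi_d)_{d\ge0}$ with $\psi_d\in\mathcal{E}_d$ and norm $\sum_dK_d\|\psi_d\|_{L^2}$. This norm dominates the supremum of $|\sum_d\psi_d|$. We have $K_d/K_e\le K_{j_0}$, and for fixed $e$ each value of $j_0$ arises from at most three values of $d$. So the operator $T=(T_{de})$ on this space has norm at most
\[
\sup_e\sum_d\frac{K_d}{K_e}\|T_{de}\|\le3\sum_{j\ge1}K_j^{4-B}\le3N^{5-B}\le\frac12.
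\]
Let $(\psi_d)$ be the image of $(1,0,0,\dots)$ under $(\mathrm{Id}+T)^{-1}$, and put $\psi=\sum_d\psi_d$. The series converges uniformly, and $|\psi-1|\le6N^{5-B}$. For $f\in\mathcal{E}_d$,
\[
\E\,\psi(\tilde U)f(\tilde U)=\Big\langle f,\ \psi_d+\sum_eT_{de}\psi_e\Big\rangle=\langle f,1\rangle=\E f(V).
\]
By self-duality, the real and imaginary parts of a matrix coefficient lie in the corresponding $\mathcal{E}_d$. This completes the proof.
\end{proof}

Taking $f=1$ shows that $\psi$ is a probability density with respect to the distribution of $\tilde U$. Reweighting by $\psi$ does not change the set of matrices that can occur, so it does not change the number of gates.

\begin{proof}[Proof of Theorem \ref{thm:haar}]
If $N<C_k$, take $U=V$, which is a product of at most $C_kN$ gates. Otherwise fix a spreading matrix $W$ from Proposition \ref{prop:spreading}. Fix $a\ge1$ and put $B=a+7$.

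\emph{Moments.} Assume $2t\le c_0N$. Let $\mathcal{F}$ and $\mathcal{F}'$ consist of all irreducible representations of degree at most $t$ and $2t$, respectively, and let $K_d=N^d$. Let $\tilde U_1$ be a product of
\[
\Big\lceil\frac{600B\log N}{\log(N/2t)}\Big\rceil
\]
independent copies of $S'WS$. By Proposition \ref{prop:low}, $\|\E\pi(\tilde U_1)\|\le N^{-B\deg\pi}$ on $\mathcal{F}'$. Let $U_1$ have the reweighted distribution from Lemma \ref{lem:exact}. A polynomial of degree at most $t$ is a combination of matrix coefficients of members of $\mathcal{F}$. So $U_1$ has the moments of $V$ up to degree $t$.

\emph{Marginals.} Let $\mathcal{F}=\mathcal{F}^{(k)}$ and $\mathcal{F}'=\mathcal{F}^{(2k)}$. Let $K_d=\binom{2Nk+d-1}{d}$ be the number of monomials of degree $d$ in $2Nk$ variables. The conditions on $K_d$ hold because monomials factor, because $K_d\ge\binom{d+2}2$, and by Proposition \ref{prop:rep}. Moreover,
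\[
K_d\le(9kN/d)^d\quad\text{for }d\le N,\qquad K_d\le(2+d/N)^{6Nk}\quad\text{for all }d.
\]
Apply Proposition \ref{prop:low} for $d\le c_0N$, and Proposition \ref{prop:high} with $2k$ in place of $k$ for $d\ge c_0N$. They show that a product $\tilde U_2$ of $\lceil C_kB\rceil$ independent copies of each of the two random matrices satisfies $\|\E\pi(\tilde U_2)\|\le K_{\deg\pi}^{-B}$ on $\mathcal{F}'$.

Let $U_2$ have the reweighted distribution. For $X\in\R^{N\times k}$ and any polynomial $f$, the function $U\mapsto f(UX)$ is a combination of matrix coefficients of members of $\mathcal{F}^{(k)}$. The bounded random matrices $U_2X$ and $VX$ thus have the same moments of all orders, and hence the same distribution.

Finally, let $U=U_1U_2$ with independent factors. Conditioning on one factor and using the invariance of the Haar measure shows that $U$ has both properties. The number of gates is as claimed. The product of the two densities lies between $1-N^{-a}$ and $1+N^{-a}$, which also proves Remark \ref{rem:sampling}.
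\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
First consider an $n\times n$ Gaussian matrix, where $n$ is a power of two. Orthogonal transformations on both sides reduce it to a bidiagonal matrix $\Xi$ with independent $\chi$-distributed entries \cite{DE}. By orthogonal invariance, it has the distribution of $V\Xi V'$, where $V,V'$ are Haar distributed and the three factors are independent.

Replace $V$ and $V'$ by independent matrices $U$ and $U'$ from Theorem \ref{thm:haar}, one at a time. Conditioning on the other two factors shows that neither replacement changes the moments up to degree $t$ or the $k$-point marginals.

Now let $n$ be the least power of two with $n\ge\max\{m,t^{1/(1-\delta)}\}$. If $t>cn$, then $n=\mathcal{O}_\delta(1)$, and we use a true Gaussian matrix instead of $U\Xi U'$. Place $\lceil N/n\rceil$ independent copies side by side, and keep the first $m$ rows and $N$ columns. Replacing one block at a time shows that the result has the required moments and marginals. Since $n\le2N$, the cost is $\mathcal{O}_{k,\delta}(N\log n)$. For the last statement, use a single block with $N\le n<2N$.
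\end{proof}

\section{Embeddings into $\ell_2$, $\ell_1$ and Other Normed Spaces}\label{sec:emb}

We first return to the question of \cite{BK}. In the next corollary, $g$ and $g'$ are standard Gaussian vectors in $\R^m$ and $\R^N$, respectively.

\begin{cor}\label{cor:jl}
Let $A$ be given by Theorem \ref{thm:gauss} with $k=2$ and $t=1$, so that it is applied to a single point in $\mathcal{O}(N\log(2m))$ operations.
\begin{enumerate}
\item If $m\ge4(\epsilon^2-\epsilon^3)^{-1}\log\frac{2p}\eta$, then $m^{-1/2}A$ is a $(p,\epsilon,\eta)$-JLE.
\item If $m\ge\pi\epsilon^{-2}\log\frac{2p}\eta$, then $\sqrt{\frac\pi2}\frac1mA$ is a $(p,\epsilon,\eta)$-JLE for $\ell_2\to\ell_1$.
\item For every norm $\|\cdot\|_*\le\|\cdot\|_2$ on $\R^m$ and every bounded $E\subseteq\R^N$,
\[
\E\sup_{x\in E}\Big|\|Ax\|_*-\|x\|_2\,\E\|g\|_*\Big|\le C\,\E\sup_{x\in E}|\langle g',x\rangle|.
\]
\end{enumerate}
\end{cor}

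\begin{proof}
For a unit vector $x$, the image $Ax$ is distributed as $g$. The first inequality then fails with probability at most $2\exp(-m(\epsilon^2-\epsilon^3)/4)$, by the usual $\chi^2$ tail bound. The second fails with probability at most $2\exp(-m\epsilon^2/\pi)$, by Gaussian concentration. A union bound gives the first two claims.

For the third, the process $Y_x=\|Gx\|_*-\E\|Gx\|_*$ satisfies $\|Y_x-Y_y\|_{\psi_2}\le C\|x-y\|_2$, where $\|\cdot\|_{\psi_2}$ is the subgaussian norm (\cite{Sch}, see also \cite[Section 11.1]{Ver}). This is a property of the $2$-point marginals, so it also holds for $A$. By Talagrand's comparison inequality \cite[Section 8.6]{Ver}, every process with such increments and $Y_0=0$ satisfies the stated bound.
\end{proof}

The same argument applies to nonlinear functions of $Ax$ and $Ay$. For example, random Fourier features built from $A$ give a kernel estimate with exactly the distribution obtained from independent frequencies. In particular, the logarithmic loss in the tail bound of \cite{MSW} does not occur.

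A subspace of large dimension is not described by few images. For such subspaces, the moments give the sharp constants.

\begin{cor}\label{cor:ose}
Let $A$ be given by Theorem \ref{thm:gauss}, and let $Q\in\R^{N\times r}$ have orthonormal columns, where $r\le m$. For every even $2\le q\le\min\{r,t/2\}$, with probability at least $1-\eta$,
\[
\big\|Q^TA^TAQ-(m+r)\mathrm{Id}\big\|\le2\sqrt{mr}\,(r/\eta)^{1/q}\big(1+C\sqrt{q/r}\big).
\]
\end{cor}

\begin{proof}
Call the matrix on the left $Y(A)$. With probability at least $1-2e^{-u^2/2}$, the singular values of $GQ$ are within $\sqrt r+u$ of $\sqrt m$ \cite[Theorem II.13]{DS}. In that case $\|Y(G)\|\le2\sqrt{mr}+4u\sqrt m+u^2$. Since $\tr Y^q$ is a polynomial of degree $2q\le t$,
\[
\E\|Y(A)\|^q\le\E\tr Y(A)^q=\E\tr Y(G)^q\le r\big(2\sqrt{mr}+C\sqrt{mq}\big)^q.
\]
Markov's inequality completes the proof.
\end{proof}

If $\log\frac r\eta=o(q)$ and $q=o(r)$, the squared singular values of $AQ$ thus lie within $(2+o(1))\sqrt{mr}$ of $m+r$. The endpoints are asymptotically the Gaussian edges $(\sqrt m\pm\sqrt r)^2$.

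\section{Lower Bounds for Products of Gates}\label{sec:lower}

The following bounds show how far Theorem \ref{thm:haar} could be improved. The first uses the entropy argument of Ailon \cite{Ai}. The third is the dimension count known for Kac's walk, see \cite{JPS,PSV}.

\begin{prop}\label{prop:lower}
Let $N\ge16$ be even, and let $U\in O(N)$ be a random product of at most $L$ gates.
\begin{enumerate}
\item If $U$ has the moments of $V$ up to degree $4$, or its $1$-point marginals, then $L\ge\frac N2\log_2\frac{N+2}3$.
\item If $U$ has the moments of $V$ up to degree $t$, where $2\le t\le N^{3/2}$, then $L\ge ct$.
\item If $U$ has the $k$-point marginals of $V$, where $k\le N$, then $L\ge Nk-\frac12k(k+1)$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first claim, let $\mathrm{Ent}(U)=-\sum_{i,j}U_{ij}^2\log_2U_{ij}^2$. A gate acting on rows $i,i'$ preserves $U_{ij}^2+U_{i'j}^2$ for each $j$, and it changes the contribution of column $j$ by at most this amount. Hence $\mathrm{Ent}(U)\le2L$. Under either assumption, $\E\sum_iU_{ij}^4=3/(N+2)$. Two applications of Jensen's inequality give $\E\,\mathrm{Ent}(U)\ge N\log_2\frac{N+2}3$.

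For the other claims, pad the product to exactly $L$ gates. There are at most $N^{2L}$ choices for their positions and determinants. For each choice, $U$ is a smooth function of $L$ angles. The third claim follows because the manifold of orthonormal $k$-frames has dimension $Nk-\frac12k(k+1)$.

For the second claim, let $f$ be a polynomial of degree at most $t/2$ in the upper left $\frac N2\times\frac N2$ entries. For each choice of positions and determinants, $f(U)$ is a trigonometric polynomial of degree at most $t/2$ in each angle. If all of these vanish, then $\E f(V)^2=\E f(U)^2=0$. Every contraction occurs as such a corner of an orthogonal matrix, so $f=0$. Comparing dimensions gives
\[
\big(N^2(t+1)\big)^L\ge\binom{N^2/4+\lfloor t/2\rfloor}{\lfloor t/2\rfloor}\ge\Big(\frac{N^2}{2t}\Big)^{\lfloor t/2\rfloor}.
\]
Taking logarithms proves the claim.
\end{proof}

For fixed $k$ and $\delta$, the least number of gates needed to match the $k$-point marginals and the moments up to degree $N^{1-\delta}$ is therefore $\Theta(N\log N)$. With $\mathcal{O}(N(\log N)^2)$ gates, the largest degree that can be matched lies between $cN$ and $\mathcal{O}(N(\log N)^2)$.

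\section{Discussion}\label{sec:disc}

We have shown that the dense Gaussian factor in \cite{BK} can be replaced by a matrix that is fast on every single point. Any argument that uses only moments up to degree $N^{1-\delta}$ and the images of a bounded number of vectors at a time remains valid, with the same constants.

The result has some limitations. The constants are far too large for practical use. A spreading matrix is easy to sample, but we do not know how to certify (\ref{eq:W1}) efficiently. Sampling it adds a failure probability $\exp(-N^c)$, which is incurred only once and does not grow with the number of points. We also do not give an efficient procedure for evaluating the density $\psi$. The matrix that can be sampled directly is the one in Remark \ref{rem:sampling}, together with its Gaussian version with a single block. Its probabilities differ from the exact ones by a factor $1\pm\mathcal{O}(N^{-a})$.

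Two gaps to the lower bounds remain. We do not know whether $\mathcal{O}(N\log N)$ gates suffice for degree $cN$, or whether $\mathcal{O}(N(k+\log N))$ gates suffice for the $k$-point marginals. Finally, Proposition \ref{prop:lower} concerns orthogonal gates only. With unrestricted coefficients, even the Fourier transform can be computed in $o(N\log N)$ operations \cite{OAI}. It would be interesting to know whether a matrix with exactly Gaussian marginals can be applied in $\mathcal{O}(N)$ operations when $m$ is a small power of $N$.

\end{document}
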